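# THE OPERATOR TOPOLOGIES FOR WHICH BOUNDED SYSTEMS OF VARIATIONAL INEQUALITIES ARE SOLVABLE

Claude

*Autonomous unpublished manuscript*

Let $X$ be a compact, convex, metrisable subset of a locally convex space $E$, and let $w(f)$ be the oscillation of $f\in E^*$ on $X$. For any vector topology on $E^*$, we prove that all variational inequalities on $X$ with bounded continuous operators are solvable if and only if $w(f+g_n)-w(g_n)\to w(f)$ for every $f$ and every $w$-bounded null sequence $(g_n)$. For $\sigma$-topologies given by compact sets with separable total union, the same condition characterises the solvability of all bounded systems of set-valued vector variational inequalities with fixed constraint sets. We also determine the sets for which this condition goes beyond uniform convergence. On the unit balls of $L^\infty$ and $B(H)$, with separable preduals, the thresholds are convergence in measure and strong\* convergence.

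## 1. Introduction

Hartman and Stampacchia [14] solved the variational inequality for a continuous operator on a finite-dimensional compact convex set. Browder [6] extended their theorem to locally convex spaces, giving the dual its strong topology. Systems of scalar and vector inequalities were studied by Ansari and Yao [3], Ansari, Schaible and Yao [2], and Allevi, Gnudi and Konnov [1]. Ding and Tarafdar [8] treated set-valued vector problems without monotonicity by giving the operators a $\sigma$-topology, and Peng [17] extended this approach to countable systems. Some restriction on the topology is needed, since Frasca and Villani [11] found a continuous affine operator whose inequality has no solution on a Hilbert ball. Ricceri [19] surveys existence results for weak\*-continuous operators under further hypotheses. Brezis [4] replaced continuity by pseudomonotonicity, and Ernst and Théra [9] proved a converse for a fixed linear operator on a Hilbert space and varying constraint sets.

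A $\sigma$-topology may be formed from any family of bounded sets with total union [20]. The proof in [17] uses it through the joint continuity of evaluation [17, Lemma 2.6]. This continuity holds on the constraint set when that set belongs to $\sigma$, but it can fail for smaller families. Systems themselves show that it is not necessary. Let $X=[-1,1]^{\mathbb N}\subset\ell^\infty$, and let $\sigma$ consist of the singletons of the unit vectors. The inequality for a $\sigma$-continuous operator $T:X\to\ell^1$ is a countable system of continuous inequalities on $[-1,1]$, so it is solvable. Yet evaluation at $(1,1,\dots)$ is not continuous on $\ell^1$. We therefore ask: *for exactly which topologies on the operators is the existence theorem true?*

We answer this question for bounded operators on compact, convex, metrisable sets. Theorem 3.1 gives a necessary and sufficient condition for one inequality, and Theorem 3.2 does so for systems of any cardinality. Theorem 3.3 identifies the sets on which more than uniform convergence can be allowed. Corollary 3.4 gives existence theorems for operators which need not be pseudomonotone in the sense of Brezis.

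The identity in our condition is familiar in other settings. It appears in the Brezis–Lieb lemma [5], in work of Kalton and Werner [16], and in Pfitzner's measure topology for $L$-embedded spaces [18]. To our knowledge, its connection with the solvability of variational inequalities is new.

## 2. Problem statement and Preliminaries

All vector spaces are real. Let $I$ be a nonempty index set. For $i\in I$, let $X_i$ be a nonempty, compact, convex, metrisable subset of a Hausdorff locally convex space $E_i$, and put $X=\prod_i X_i$. Let $\sigma_i$ be a family of compact subsets of $E_i$ whose union is separable and total. Every family of subsets of $X_i$ with total union is of this kind after taking closures.

For a Hausdorff topological vector space $Y_i\ne\{0\}$, the $\sigma_i$-*topology* on $L(E_i,Y_i)$ is that of uniform convergence on the members of $\sigma_i$. It is a Hausdorff vector topology. We consider data with the following properties.

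- **(H1)** Each $C_i(x)\subset Y_i$, $x\in X$, is a closed, pointed, convex cone with nonempty interior, and $x\mapsto Y_i\setminus(-\operatorname{int}C_i(x))$ has closed graph.
- **(H2)** $T_i:X\to2^{L(E_i,Y_i)}$ is upper semicontinuous with nonempty compact values, for the $\sigma_i$-topology.
- **(H3)** The set $\{\langle v,y-z\rangle: x\in X,\ v\in T_i(x),\ y,z\in X_i\}$ is bounded in $Y_i$.

The problem is to find $\bar x\in X$ such that, for every $i\in I$,
$$\forall y_i\in X_i\ \ \exists v_i\in T_i(\bar x):\qquad \langle v_i,y_i-\bar x_i\rangle\notin-\operatorname{int}C_i(\bar x).\tag{S}$$

Its simplest case has one index, which we then omit, and a single-valued operator $T:X\to E^*$. It asks for $\bar x\in X$ such that
$$\langle T(\bar x),y-\bar x\rangle\ge0\qquad\text{for all }y\in X.\tag{VI}$$
Thus $\bar x$ must minimise $T(\bar x)$ on $X$. For (VI) we allow any vector topology on $E^*$, locally convex or not.

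**Remark 2.1.** The constraint mappings $D_i$ of [17] are upper semicontinuous with closed values and open lower sections. Their lower sections are therefore both open and closed in the connected set $X$, so each $D_i$ is constant. Hence the problem of [17, Corollary 3.3] is (S), with these constant sets in place of the $X_i$.

For $f,g\in C(X)$ put
$$m(f)=\min_Xf,\qquad w(f)=\max_Xf-\min_Xf,\qquad \Delta(f,g)=m(f+g)-m(f)-m(g).$$
A subset of $E^*$ is called *bounded* if the seminorm $w$ is bounded on it. An operator is bounded if its range is.

**Definition 2.1.** A vector topology $\tau$ on $E^*$ is *admissible* for $X$ if (VI) has a solution for every bounded continuous $T:X\to(E^*,\tau)$.

**Definition 2.2.** A sequence $(g_n)$ in $E^*$ *splits* on $X$ if
$$w(f+g_n)-w(g_n)\to w(f)\qquad\text{for every }f\in E^*.$$
The topology $\tau$ satisfies the *splitting condition* on $X$ if every bounded $\tau$-null sequence splits.

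**Definition 2.3.** ([13].) A norm $w$ on a space $V$ is *octahedral* if, for every finite-dimensional subspace $F$ and every $\varepsilon>0$, there is $g\in V$ with $w(g)=1$ and
$$w(f+tg)\ge(1-\varepsilon)\big(w(f)+|t|\big)\qquad(f\in F,\ t\in\mathbb R).$$

**Lemma 2.1.** ([10, 12].) *Let $\Omega$ be a nonempty compact convex subset of a Hausdorff locally convex space. Every mapping $\Omega\to2^\Omega$ with closed graph and nonempty convex values has a fixed point.*

**Lemma 2.2.** *Let $f,g,f',g'\in C(X)$.*

1. *$\Delta(f,g)\ge0$ and $|\Delta(f,g)-\Delta(f',g')|\le w(f-f')+w(g-g')$.*
2. *If $y$ minimises $f+g$, then $f(y)-m(f)\le\Delta(f,g)$.*
3. *$w(f)+w(g)-w(f+g)=\Delta(f,g)+\Delta(-f,-g)$.*

*In particular, $\tau$ satisfies the splitting condition if and only if $\Delta(f,g_n)\to0$ for every $f\in E^*$ and every bounded $\tau$-null sequence $(g_n)$.*

**Proof.** The number $\Delta(f,g)$ is the minimum of the sum of the nonnegative functions $f-m(f)$ and $g-m(g)$. This gives (2). It also gives (1), since $|(f-m(f))-(f'-m(f'))|\le w(f-f')$ on $X$. Identity (3) follows from $w(f)=-m(f)-m(-f)$. The last assertion follows from (3), because $(-g_n)$ is null whenever $(g_n)$ is. ∎

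## 3. Existence results

We begin with one inequality. The main difficulty is necessity. A sequence that fails to split must be joined into a path, without the failure disappearing between consecutive terms.

**Theorem 3.1.** *Let $X$ be a nonempty, compact, convex, metrisable subset of a Hausdorff locally convex space $E$. A vector topology $\tau$ on $E^*$ is admissible for $X$ if and only if it satisfies the splitting condition on $X$.*

*If all $\tau$-null sequences split, bounded or not, then* (VI) *is solvable for every continuous $T:X\to(E^*,\tau)$.*

**Proof.** *Sufficiency.* Let $\Phi(x)$ be the set of minimisers of $T(x)$ on $X$. It is nonempty and convex. Suppose that $x_n\to x$, $y_n\in\Phi(x_n)$ and $y_n\to y$. Put $f=T(x)$ and $g_n=T(x_n)-f$. Under either set of hypotheses, $(g_n)$ splits. By Lemma 2.2,
$$f(y_n)-m(f)\le\Delta(f,g_n)\to0,$$
so $y\in\Phi(x)$. Lemma 2.1 gives a fixed point of $\Phi$, which solves (VI).

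*Necessity.* Suppose that the splitting condition fails. By Lemma 2.2 there are $f_0\in E^*$, numbers $\delta,M>0$ and a $\tau$-null sequence $(g_n)$ with
$$w(g_n)\le M,\qquad\Delta(f_0,g_n)\ge\delta.$$
Put $d_n=g_n-m(g_n)$, so that $0\le d_n\le M$ on $X$.

We first take a $\Gamma$-limit [7]. Pass to a subsequence for which the compact convex sets
$$H_n=\{(x,t)\in X\times[0,M]:t\ge d_n(x)\}$$
converge in the Hausdorff metric. The limit $H$ is compact and convex, and contains $X\times\{M\}$. Hence
$$\rho(x)=\min\{t:(x,t)\in H\}$$
is a lower semicontinuous convex function from $X$ into $[0,M]$. It has two properties:

- (α) if $x_n\to x$ along a subsequence, then $\liminf d_n(x_n)\ge\rho(x)$ along that subsequence;
- (β) every $x\in X$ is the limit of a sequence $(x_n)$ with $\limsup d_n(x_n)\le\rho(x)$.

Applying (α) to minimisers of the $d_n$ shows that $\rho$ vanishes somewhere. Applying (β) at a minimiser $x$ of $f_0$ gives
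$$\delta\le\limsup\big(f_0(x_n)-m(f_0)+d_n(x_n)\big)\le\rho(x).$$
Thus $R=\sup_X\rho$ is positive and finite. Put
$$\varepsilon=\frac{R^2}{4(R+M)},\qquad Q=\{x\in X:\rho(x)\le R-\varepsilon\}.$$
The set $Q$ is a nonempty, closed, convex, proper subset of $X$. Separating a point of $X\setminus Q$ from $Q$, we obtain $f\in E^*$ and $a>m(f)$ such that
$$U=\{x\in X:f(x)\le a\}$$
is disjoint from $Q$. After rescaling $f$ and $a$, we may assume that $w(f)\le\varepsilon$. By (α) and the compactness of $U$, we may discard finitely many terms and assume that
$$d_n>R-\varepsilon\quad\text{on }U\text{ for all }n.\tag{3.1}$$

Fix $k$ and apply (β) at a zero of $d_k$. Since $d_k$ is continuous and $\rho\le R$, for every sufficiently large $n$ there is $z\in X$ with $d_k(z)\le\varepsilon$ and $d_n(z)\le R+\varepsilon$. Passing to a further subsequence, we obtain points $z_k$ with
$$d_k(z_k)\le\varepsilon,\qquad d_{k+1}(z_k)\le R+\varepsilon.$$

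Let $d=\lambda d_k+(1-\lambda)d_{k+1}$, where $0\le\lambda\le1$. Evaluating $d$ at $z_k$ and at a zero of $d_{k+1}$, we get
$$m(d)\le\min\{(1-\lambda)R+\varepsilon,\ \lambda M\}\le\frac{RM}{R+M}+\varepsilon=R-3\varepsilon.$$
Consequently $m(f+d)\le m(f)+R-2\varepsilon$. On the other hand, (3.1) gives $f+d>m(f)+R-\varepsilon$ on $U$. Therefore
$$\text{no minimiser of }f+\lambda g_k+(1-\lambda)g_{k+1}\text{ lies in }U.\tag{3.2}$$

Define $\gamma:[0,\infty)\to E^*$ by $\gamma(0)=0$ and $\gamma(1/k)=g_k$, making it affine on each interval $[1/(k+1),1/k]$ and constant on $[1,\infty)$. It is bounded. It is $\tau$-continuous, also at $0$, because $g_k\to0$ and $\tau$ has a base of balanced neighbourhoods of zero. Put
$$T(x)=f+\gamma\big(\max\{a-f(x),0\}\big).$$
If $f(x)<a$, then $x\in U$, and by (3.2) $x$ does not minimise $T(x)$. If $f(x)\ge a$, then $T(x)=f$ and $f(x)>m(f)$. So (VI) has no solution for this bounded continuous operator. ∎

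The same condition governs systems. Here the operators have nonconvex values, and evaluation at points of $X_i$ may be discontinuous. We deal with this by using probability measures on the values, in the spirit of Glicksberg's mixed strategies [12].

**Theorem 3.2.** *Let $I$ be any nonempty index set, and let $X_i$, $E_i$, $\sigma_i$ be as in Section 2. The following are equivalent.*

1. *For every $i$, the $\sigma_i$-topology on $E_i^*$ satisfies the splitting condition on $X_i$.*
2. *The system* (S) *has a solution for all $Y_i$, $C_i$, $T_i$ satisfying* (H1)–(H3).

**Proof.** Suppose that (1) fails for an index $j$, and let $T$ be the operator on $X_j$ supplied by Theorem 3.1. Take $Y_i=\mathbb R$ and $C_i\equiv[0,\infty)$ for all $i$. With $T_j(x)=\{T(x_j)\}$ and $T_i\equiv\{0\}$ for $i\ne j$, the system has no solution.

Now assume (1). In Steps 1–3 the index $i$ is fixed, and $m,w,\Delta$ refer to $X_i$.

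*Step 1: scalarisation.* By (H1), the set
$$O=\{(x,c)\in X\times Y_i:c\in\operatorname{int}C_i(x)\}$$
is open. A finite partition of unity on $X$ gives a continuous $e:X\to Y_i$ whose graph lies in $O$. By compactness, there is a balanced neighbourhood $W$ of zero such that $e(x)+W\subset\operatorname{int}C_i(x)$ for all $x$. Put
$$B(x)=\{\xi\in Y_i^*:\xi\ge0\text{ on }C_i(x),\ \xi(e(x))=1\}.$$
This set is nonempty by the Hahn–Banach theorem, and its elements are positive on $\operatorname{int}C_i(x)$. It lies in the polar $W^\circ$, which is equicontinuous and weak\* compact. On $W^\circ$, weak\* convergence is uniform on compact subsets of $Y_i$.

The graph of $B$ is closed in $X\times W^\circ$. Indeed, let $x_\alpha\to x$ and $\xi_\alpha\to\xi$, with $\xi_\alpha\in B(x_\alpha)$. Then $\xi(e(x))=1$. Every $c\in\operatorname{int}C_i(x)$ eventually belongs to $C_i(x_\alpha)$, so $\xi\ge0$ on $\operatorname{int}C_i(x)$, and hence on $C_i(x)$.

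The composition map $W^\circ\times L(E_i,Y_i)\to E_i^*$ is continuous for the $\sigma_i$-topologies. This follows from
$$\xi'\circ v'-\xi\circ v=\xi'\circ(v'-v)+(\xi'-\xi)\circ v$$
and the compactness of $v(Z)$ for $Z\in\sigma_i$. The graph of $T_i$ is compact by (H2). Hence
$$S_i(x)=\{\xi\circ v:\xi\in B(x),\ v\in T_i(x)\}$$
defines a mapping with nonempty values and compact graph. Its range $K_i$ is compact, and is bounded by (H3). It is metrisable, because evaluations at a countable dense subset of $\bigcup\sigma_i$ separate its points.

It now suffices to find $\bar x\in X$ such that
$$\forall i\ \ \forall y\in X_i\ \ \exists u\in S_i(\bar x):\qquad u(y-\bar x_i)\ge0.\tag{3.3}$$

*Step 2: averages of operators.* Let $A$ be the separable Banach space $C(X_i)/\mathbb R$ with norm $w$. If $u_n\to u$ in $K_i$ and $f\in E_i^*$, the splitting condition gives
$$w(u_n-f)=w(u-f)+w(u_n-u)+o(1).$$
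Thus $u\mapsto w(u-f)$ is lower semicontinuous on $K_i$. By separability, the natural map $K_i\to A$ is Borel measurable. It is also bounded.

Let $P(K_i)$ be the compact metrisable convex set of Borel probability measures on $K_i$, with the weak topology. For $\mu\in P(K_i)$, the Bochner integral
$$b(\mu)=\int_{K_i}u\,d\mu(u)\in A$$
exists and lies in the closure of the image of $E_i^*$. It is represented by a continuous affine function on $X_i$. Let $\Phi_i(\mu)$ be the nonempty convex set of minimisers of that function.

Every $\mu\in P(K_i)$ can be approximated weakly by finitely supported probability measures $\mu'$ for which $w(b(\mu')-b(\mu))$ is arbitrarily small. To see this, partition $K_i$ into countably many Borel sets that have small diameter both for a compatible metric and for $w$. Move the mass of each set to one of its points, and merge a tail of small total mass into a single point.

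*Step 3: $\Phi_i$ has closed graph.* Let $\mu_n\to\mu$, $y_n\in\Phi_i(\mu_n)$ and $y_n\to y$. By Step 2, there are finitely supported $\mu_n'\to\mu$ and $\nu_n\to\mu$ with
$$w\big(b(\mu_n')-b(\mu_n)\big)\to0,\qquad w\big(b(\nu_n)-b(\mu)\big)\to0.$$
The finite sums
$$g_n=\int u\,d\mu_n'-\int u\,d\nu_n$$
form a bounded sequence in $E_i^*$.

For $Z\in\sigma_i$, evaluation is jointly continuous on $K_i\times Z$. The functions $u\mapsto u(z)$, $z\in Z$, therefore form a compact subset of $C(K_i)$. Since $\mu_n'-\nu_n\to0$ weakly, $g_n\to0$ uniformly on $Z$. So $(g_n)$ is $\sigma_i$-null, and $\Delta(f,g_n)\to0$ for all $f\in E_i^*$.

Now $b(\mu)$ is a $w$-limit of elements of $E_i^*$, and $w(b(\mu_n)-b(\mu)-g_n)\to0$. Lemma 2.2(1) gives
$$\Delta\big(b(\mu),\,b(\mu_n)-b(\mu)\big)\to0.$$
By Lemma 2.2(2), $y\in\Phi_i(\mu)$.

*Step 4: the fixed point.* Put $\Psi_i(x)=\{\nu\in P(K_i):\nu(S_i(x))=1\}$. These sets are nonempty and convex.

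The graph of $\Psi_i$ is closed. Indeed, if $\nu\notin\Psi_i(x)$, there is a continuous $\theta:K_i\to[0,1]$ that vanishes near $S_i(x)$ and has $\int\theta\,d\nu>0$. For all $(x',\nu')$ near $(x,\nu)$, the function $\theta$ vanishes on $S_i(x')$ and $\int\theta\,d\nu'>0$.

Apply Lemma 2.1 on $X\times\prod_iP(K_i)$ to
$$\big(x,(\mu_i)\big)\longmapsto\prod_i\Phi_i(\mu_i)\times\prod_i\Psi_i(x).$$
At a fixed point $(\bar x,(\mu_i))$ we have
$$\int_{S_i(\bar x)}u(y-\bar x_i)\,d\mu_i(u)\ge0\qquad(i\in I,\ y\in X_i).$$
This implies (3.3). ∎

**Remark 3.1.** If $X_i\in\sigma_i$, then the splitting condition holds on every closed convex subset of $X_i$, and (H3) follows from (H2). By Remark 2.1, Theorem 3.2 therefore contains [17, Corollary 3.3] for such families, with no countability assumption on $I$.

Next we determine when an admissible topology can have more null sequences than the topology of uniform convergence. Translating $X$ and passing to its closed linear span, we assume that $0\in X$ and that $X$ is total. Then $w$ is a norm on $E^*$, equivalent to the supremum norm on $X$. The inductive choice in the proof is the usual construction of $\ell^1$-type sequences; compare [13, 15].

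**Theorem 3.3.** *Let $X$ be as in Theorem 3.1, with $0\in X$ and $X$ total in $E$. The following are equivalent.*

1. *Some admissible topology has a null sequence that does not converge to zero uniformly on $X$.*
2. *The norm $w$ is octahedral on $E^*$.*
3. *Assertion* (1) *holds for the $\sigma$-topology of an increasing sequence of compact subsets of $X-X$ with total union.*

**Proof.** Clearly (3) implies (1).

Assume (1). After passing to a subsequence and normalising, we have a null sequence with $w(g_n)=1$. By Theorem 3.1, $w(f+tg_n)\to w(f)+|t|$ for all $f$ and $t$. These functions of $(f,t)$ have a common Lipschitz constant. So, for a finite-dimensional subspace $F$, the convergence is uniform on the compact set $\{(f,t)\in F\times\mathbb R:w(f)+|t|=1\}$. This gives (2).

Assume (2), and let $(f_n)$ be dense in the separable space $(E^*,w)$. Choose $g_n$ inductively by Definition 2.3, with $\varepsilon=2^{-n}$ and
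$$F_n=\operatorname{lin}\{f_1,\dots,f_n,g_1,\dots,g_{n-1}\}.$$
Put $G_N=\operatorname{lin}\{g_n:n\ge N\}$. Iterating the defining inequality gives
$$w(f+g)\ge(1-2^{1-N})\big(w(f)+w(g)\big)\qquad(f\in F_N,\ g\in G_N).\tag{3.4}$$
Let $\sigma$ consist of the compact sets
$$Z_N=\{z\in X-X:g(z)=0\text{ for all }g\in G_N\}.$$
By the bipolar theorem, $X-X$ is the unit ball of the dual of $(E^*,w)$. The Hahn–Banach theorem then gives
$$\sup_{Z_N}|u|=\operatorname{dist}_w(u,G_N)\qquad(u\in E^*).$$
By (3.4) and density, this quantity tends to $w(u)$ as $N\to\infty$. Hence $\bigcup_N Z_N$ is total. The sequence $(g_n)$ is $\sigma$-null, and $w(g_n)=1$.

Finally, let $(u_n)$ be $\sigma$-null with $w(u_n)\le M$. For fixed $N$, there are $h_n\in G_N$ with $w(u_n-h_n)\to0$. For $f\in F_N$, (3.4) gives
$$\limsup_n\big(w(f)+w(u_n)-w(f+u_n)\big)\le2^{1-N}\big(w(f)+M\big).$$
Letting $N\to\infty$ and using density, we see that $(u_n)$ splits. By Theorem 3.1, the $\sigma$-topology is admissible. ∎

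Let $V$ be a separable Banach space and $X$ the unit ball of $V^*$ with its weak\* topology. Then $E^*=V$ and $w=2\|\cdot\|$, and the criterion can be made explicit in two basic cases. Recall that $g_n\to0$ in the *strong\** topology if $g_n\xi\to0$ and $g_n^*\xi\to0$ for every vector $\xi$.

**Corollary 3.4.**

**(a)** *Let $\mu$ be a finite measure with $L^1(\mu)$ separable. A vector topology on $L^1(\mu)$ is admissible for the unit ball of $L^\infty(\mu)$ if and only if its norm-bounded null sequences tend to zero in measure.*

*For any closed subspace $V\subset L^1(\mu)$,* (VI) *on the unit ball of $V^*$ is solvable for every operator into $V$, bounded or not, that is continuous for convergence in measure.*

**(b)** *Let $H$ be a separable Hilbert space. A vector topology on the trace class is admissible for the unit ball of $B(H)$ if and only if its trace-norm-bounded null sequences are strong\* null.*

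*On this ball,* (VI) *is solvable for every strong\*-continuous operator into the trace class, bounded or not. If $\dim H=\infty$, the strong operator topology is not admissible.*

**Proof.** By Theorem 3.1, it suffices to identify the splitting sequences.

(a) We have $0\le|f|+|g|-|f+g|\le2\min\{|f|,|g|\}$. By dominated convergence, every sequence tending to zero in measure splits; this is the case $p=1$ of [5]. Conversely,
$$|g+1|+|g-1|-2|g|=2-2\min\{|g|,1\}.$$
So splitting against $f=\pm1$ forces $\int\min\{|g_n|,1\}\,d\mu\to0$.

(b) We use the pairing $\langle g,a\rangle=\operatorname{tr}(a^*g)$. Let $(g_n)$ be strong\* null, and let $f=PfP$ with $P$ an orthogonal projection of finite rank. Put $g_n'=(1-P)g_n(1-P)$. Then
$$\|g_n-g_n'\|_1\to0,\qquad\|f+g_n'\|_1=\|f\|_1+\|g_n'\|_1.$$
Such operators $f$ are dense in the trace class, so $(g_n)$ splits.

Conversely, let $(g_n)$ be bounded and split. Fix a unit vector $\xi$, and let $p$ be the orthogonal projection onto $\mathbb R\xi$. Choose contractions $a_n^\pm$ with
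$$\langle g_n\pm p,a_n^\pm\rangle=\|g_n\pm p\|_1=\|g_n\|_1+1+o(1).$$
Then $\langle g_n,a_n^\pm\rangle=\|g_n\|_1+o(1)$ and $a_n^\pm\xi\to\pm\xi$. The contractions $a_n=(a_n^++a_n^-)/2$ therefore satisfy $\|a_np\|\to0$, and
$$\|g_n(1-p)\|_1\ge\langle g_n,a_n(1-p)\rangle=\|g_n\|_1+o(1).$$
If $b,c$ are contractions and $s^2+t^2=1$, then $s\,bp+t\,c(1-p)$ is a contraction. By duality,
$$\|gp\|_1^2+\|g(1-p)\|_1^2\le\|g\|_1^2$$
for every $g$ in the trace class. It follows that $\|g_n\xi\|=\|g_np\|_1\to0$. The sequence $(g_n^*)$ also splits, so $g_n^*\xi\to0$ as well.

Finally, if $(e_n)$ is an infinite orthonormal sequence, the operators $\xi\mapsto(\xi,e_n)e_1$ have trace norm one. They tend to zero strongly, but not strong\*. ∎

**Remark 3.2.** The operators in Corollary 3.4 need not be pseudomonotone in the sense of [4]. Let $p_n$ be the projections onto the vectors of an orthonormal basis of an infinite-dimensional $H$. Let $\gamma$ be the piecewise affine path with $\gamma(0)=0$ and $\gamma(1/n)=p_{n+1}$. The operator
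$$T(x)=p_1+\gamma\big(|\langle p_1,x\rangle|\big)$$
is bounded and strong\*-continuous on the unit ball of $B(H)$. For $x_n=p_1/n$ and $y=1-\frac32p_1$, we have $x_n\to0$ and $\langle T(x_n),x_n\rangle\to0$, but
$$\langle T(x_n),y-x_n\rangle\to\tfrac12,\qquad\langle T(0),y\rangle=-\tfrac12.$$
So pseudomonotonicity fails. Moreover, the set $\{x:\langle T(x),y-x\rangle\ge0\}$ is not closed, so the open lower sections used in the proof of [17, Theorem 3.1] are not available.

**Remark 3.3.** Boundedness cannot be deleted from Definition 2.1 in Theorem 3.1, nor (H3) from Theorem 3.2. Let
$$X=\{(t,y)\in[0,1]\times\mathbb R^{\mathbb N}:|y_n|\le1-t/n\text{ for all }n\},$$
and give the finitely supported functionals $(\alpha,\beta)$ the topology of coordinatewise convergence. Then
$$w(\alpha,\beta)=2\|\beta\|_1+\max\Big\{|\alpha|-\sum_n|\beta_n|/n,\ 0\Big\},$$
so every bounded null sequence splits.

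Let $\gamma$ be piecewise affine with $\gamma(0)=0$ and $\gamma(1/n)=2ne_n$, where $e_n$ is the $n$th coordinate functional. The operator $T(t,y)=(-1,\gamma(t))$ is continuous. Its minimisers have first coordinate $0$ when $t>0$, and first coordinate $1$ when $t=0$. Hence (VI) has no solution.

For unbounded operators, Theorem 3.1 gives a necessary condition and a sufficient condition. We do not know an exact criterion in that case.
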